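# Compliance-Robust Fairness from the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithmic advice is *compliance-robustly fair* if a human decision-maker cannot widen the disparity between two groups by following it selectively. Ge, Bastani and Bastani characterized such advice by three conditions. We give a simpler proof of their theorem, under the same assumptions. Measured from the midpoint of the human and algorithmic policies, the disparity is a sum of fixed terms, and compliance only flips their signs. Advice is therefore robust exactly when every term is nonnegative. This one observation yields all three conditions, in both directions. It also gives the worst-case disparity of any advice in closed form.

## 1. Introduction

When an algorithm advises a judge or a loan officer, the human decides which recommendations to follow. Advice that treats two groups equally can then increase disparity, for instance if lenient recommendations are followed only for the group that was already favored. Since the designer does not know the compliance pattern in advance, it is natural to ask for advice that is safe under every pattern.

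Ge et al. (2023) formalized this requirement as *compliance-robust fairness*. Their main theorem (Theorem 1 there and here) says that it amounts to three conditions. The advice must be at least as fair as the human, must never lower a score in the disadvantaged group, and must never raise a score in the advantaged group.

We show that these conditions are the equality case of one triangle inequality. There are numbers $t_i$, determined by the two policies, such that the human's own disparity is $\frac12\sum_i t_i$ and the worst disparity under selective compliance is $\frac12\sum_i|t_i|$. The two agree exactly when every $t_i$ is nonnegative, and this is the theorem. We also give a shorter proof of their second theorem, on when robust advice improves accuracy.

### 1.1. Related Literature

Fairness of an algorithm acting alone has been studied extensively; the criterion used here is equality of opportunity (Hardt et al. 2016). Such guarantees need not survive in a larger system. Dwork and Ilvento (2018) show that fair classifiers can compose into unfair ones, and Donahue et al. (2022) examine how human-algorithm collaboration changes disparities in loss. Grand-Clément and Pauphilet (2022) design recommendations for partial adherence, with performance as the objective.

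The closest work is Ge et al. (2023), to whom the model, Theorems 1 and 2, and Corollary 2 are due. Their proof of Theorem 1 is the only one we know, and it is already short and elementary. For sufficiency, it places each group's average score between its human and algorithmic values, and then bounds the gap from above and from below by separate chains of inequalities. For necessity, it takes the conditions one at a time, using full compliance for the first and contradictions built from single-type compliance functions for the other two. We replace these five verifications by one identity, with no split by direction, by group, or by the sign of the gap.

The device behind the identity is standard in robust optimization: the maximum of a linear function over a box is its value at the center plus a weighted $\ell_1$ norm (Soyster 1973; see also Bertsimas and Sim 2004). Our contribution is to observe that centering in this way turns the three fairness conditions into one sign condition. The proof invokes no result from any of these papers.

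## 2. Problem Formulation

**Human-AI decision-making.** We work in the model of Ge et al. (2023). An individual has a type $x$ in a finite set $\mathcal X$, a group $a\in\{0,1\}$, and an outcome $y\in\{0,1\}$, with joint distribution $\mathbb P$. We call a pair $z=(x,a)$ a *cell*.

**Assumption 1.** Every triple $(x,a,y)$ has positive probability.

A *policy* $\pi$ gives each cell a score $\pi(z)\in[0,1]$, the probability of a favorable decision. The unaided human uses $\pi_H$, and the algorithm recommends $\pi_A$. A *compliance function* is any map $c$ from cells to $\{0,1\}$, with $c(z)=1$ when the advice is followed. It produces the joint policy
$$\pi_C=c\,\pi_A+(1-c)\,\pi_H .$$

**Fairness.** The true positive rate of $\pi$ in group $a$ is $\overline\pi(a)=\sum_x\pi(x,a)\,\mathbb P(x\mid a,y=1)$. The *signed gap* is the linear function
$$\Delta(\pi)=\overline\pi(1)-\overline\pi(0)=\sum_z w(z)\pi(z),\qquad w(x,a)=(2a-1)\,\mathbb P(x\mid a,y=1),$$
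and the *disparity* is $\alpha(\pi)=|\Delta(\pi)|$. The groups are labeled so that the human weakly favors group 1.

**Assumption 2.** $\Delta(\pi_H)\ge0$; equivalently, $\alpha(\pi_H)=\Delta(\pi_H)$.

**Definition 1.** The policy $\pi_A$ is *compliance-robustly fair* for $\pi_H$ if $\alpha(\pi_C)\le\alpha(\pi_H)$ for every compliance function $c$.

**Performance.** The following is needed only in Section 4. Let $L(\pi)=\mathbb E[\ell(\pi(x,a),y)]$ for a loss function $\ell$, and let $\pi_*$ minimize $L$.

**Definition 2.** A policy $\pi'\neq\pi$ has *strictly higher deviation* than $\pi$ if $\pi'\ge\pi$ at every cell where $\pi\ge\pi_*$, and $\pi'\le\pi$ at every cell where $\pi\le\pi_*$.

**Assumption 3.** Whenever $\pi'$ has strictly higher deviation than $\pi$, we have $L(\pi')>L(\pi)$.

## 3. Characterization of Compliance-Robust Fairness

An example with a single type shows the idea. Suppose the human gives groups 0 and 1 the scores $0.2$ and $0.6$. If the algorithm recommends $0.5$ for both, the four compliance patterns produce the gaps $\frac12(0.4\pm0.3\pm0.1)$. The human's own gap is $\frac12(0.4+0.3+0.1)$, so no change of signs can enlarge it. If the algorithm instead recommends $0.7$ for both, the human's gap decomposes as $\frac12(0.4+0.5-0.1)$. Complying only in group 1 flips the negative term and raises the gap from $0.4$ to $0.5$. The same reasoning applies to any number of types.

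**Theorem 1** (Ge et al. 2023). *Under Assumptions 1 and 2, compliance-robust fairness of $\pi_A$ for $\pi_H$ is equivalent to the following three conditions:*
$$\alpha(\pi_A)\le\alpha(\pi_H),\tag{1}$$
$$\pi_H(x,0)\le\pi_A(x,0)\quad\text{for all }x\in\mathcal X,\tag{2}$$
$$\pi_A(x,1)\le\pi_H(x,1)\quad\text{for all }x\in\mathcal X.\tag{3}$$

The proof is in Appendix A.1. Because it evaluates the worst case exactly, it also says how much harm is possible when the conditions fail.

**Corollary 1.** *For any policies $\pi_H$ and $\pi_A$,*
$$\max_c\alpha(\pi_C)=\frac12\,\bigl|\Delta(\pi_H)+\Delta(\pi_A)\bigr|+\frac12\sum_z|w(z)|\,\bigl|\pi_H(z)-\pi_A(z)\bigr|.\tag{4}$$

A perfectly fair human leaves no room for advice, since nonnegative terms that sum to zero must all vanish.

**Corollary 2** (Ge et al. 2023, Corollary 1). *When $\alpha(\pi_H)=0$, the only compliance-robustly fair policy is $\pi_H$ itself.*

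**Extensions.** Ge et al. note that Theorem 1 persists under stochastic or partial compliance, where $c$ takes values in $[0,1]$. Our proof covers this case: the signs become coefficients in $[-1,1]$, which leaves the maximum unchanged by the triangle inequality. As they also note, compliance that depends on the recommended score is already included, because that score is a function of the cell.

The derivation of (4) works for arbitrary real weights $w$. It therefore also handles any criterion $\varphi=\max_j|\Delta_j|$ built from finitely many linear gaps $\Delta_j$, such as demographic parity, equalized odds, or the largest pairwise gap among several groups. The maxima over $c$ and $j$ commute, so $\max_c\varphi(\pi_C)$ is the largest of the right-hand sides of (4), taken over the gaps $\Delta_j$.

## 4. Performance of Compliance-Robustly Fair Policies

Ge et al. also show that robust advice can improve on an unfair human who errs in a direction that (2) and (3) allow the algorithm to correct.

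**Theorem 2** (Ge et al. 2023). *Let Assumptions 1–3 hold and let $\alpha(\pi_H)>0$. Suppose that for some $x$, either $\pi_H(x,1)>\pi_*(x,1)$ or $\pi_H(x,0)<\pi_*(x,0)$. Then some compliance-robustly fair policy, and hence the best one, has loss strictly below $L(\pi_H)$.*

Their argument uses an auxiliary policy, lemmas about it, two cases, and the intermediate value theorem. Appendix A.2 shows that a small change in one cell is enough.

## 5. Conclusion

Selective compliance acts on the gap between two groups by flipping the signs of terms in a sum. Advice is compliance-robustly fair exactly when that sum has no cancellation for the human to undo. This accounts for all three conditions of Ge et al. at once, and the same computation gives the worst-case disparity of advice that violates them.

## References

Bertsimas D, Sim M (2004) The price of robustness. *Operations Research* 52(1):35–53.

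Donahue K, Chouldechova A, Kenthapadi K (2022) Human-algorithm collaboration: Achieving complementarity and avoiding unfairness. *ACM Conference on Fairness, Accountability, and Transparency*. arXiv:2202.08821.

Dwork C, Ilvento C (2018) Fairness under composition. arXiv:1806.06122.

Ge H, Bastani H, Bastani O (2023) Rethinking algorithmic fairness for human-AI collaboration. arXiv:2310.03647. See also Rethinking fairness for human-AI collaboration, *ITCS 2024*, LIPIcs 287, article 52. Result numbers refer to the arXiv version.

Grand-Clément J, Pauphilet J (2022) The best decisions are not the best advice: Making adherence-aware recommendations. arXiv:2209.01874.

Hardt M, Price E, Srebro N (2016) Equality of opportunity in supervised learning. *Advances in Neural Information Processing Systems* 29.

Soyster AL (1973) Convex programming with set-inclusive constraints and applications to inexact linear programming. *Operations Research* 21(5):1154–1157.

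## Appendix A. Theoretical Results

### A.1. Proof of Results in Section 3

**Theorem 1** (restated). *Under Assumptions 1 and 2, compliance-robust fairness of $\pi_A$ for $\pi_H$ is equivalent to (1)–(3).*

***Proof.*** Put $t_0=\Delta(\pi_H)+\Delta(\pi_A)$, and $t_z=w(z)\bigl(\pi_H(z)-\pi_A(z)\bigr)$ for each cell $z$. Applying $\Delta$ to $2\pi_C=(\pi_H+\pi_A)+(1-2c)(\pi_H-\pi_A)$ gives
$$2\Delta(\pi_C)=t_0+\sum_z\bigl(1-2c(z)\bigr)\,t_z .$$
The factors $1-2c(z)$ are freely chosen signs, so all the summands can be given a common sign. The choice $c\equiv0$ gives $\pi_H$, whose gap is nonnegative by Assumption 2. Hence
$$2\max_c\alpha(\pi_C)=|t_0|+\sum_z|t_z|,\qquad\quad 2\alpha(\pi_H)=t_0+\sum_z t_z.\tag{5}$$
So $\pi_A$ is compliance-robustly fair exactly when $t_0$ and all the $t_z$ are nonnegative.

By Assumption 1, the inequalities $t_z\ge0$ are (2) and (3). Summed, they give $\Delta(\pi_A)\le\Delta(\pi_H)$, which is one half of (1). The other half, $-\Delta(\pi_A)\le\Delta(\pi_H)$, is the inequality $t_0\ge0$. $\square$

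***Proof of Corollary 1.*** This is the first equality in (5), which used neither assumption nor any property of $w$. $\square$

***Proof of Corollary 2.*** If $\pi_A$ is robust, the terms $t_0$ and $t_z$ are nonnegative and sum to $2\alpha(\pi_H)=0$. So every $t_z$ vanishes, and $\pi_A=\pi_H$ because $w(z)\neq0$. Conversely, if $\pi_A=\pi_H$, then $\pi_C=\pi_H$ for every $c$. $\square$

### A.2. Proof of Results in Section 4

***Proof of Theorem 2.*** Let $z$ be a cell at which one of the two strict inequalities in the hypothesis holds, and choose
$$0<\delta<\min\bigl\{\alpha(\pi_H),\,|\pi_H(z)-\pi_*(z)|\bigr\}.$$
Obtain $\pi_A$ from $\pi_H$ by moving the score at $z$ a distance $\delta$ toward $\pi_*(z)$. This either lowers a score in group 1 or raises one in group 0, so (2) and (3) hold. Since $|w(z)|\le1$, the gap $\Delta(\pi_A)=\alpha(\pi_H)-|w(z)|\delta$ lies in $[0,\alpha(\pi_H)]$, so (1) holds. By Theorem 1, $\pi_A$ is compliance-robustly fair.

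The score $\pi_A(z)$ lies strictly between $\pi_H(z)$ and $\pi_*(z)$, and $\pi_A=\pi_H$ elsewhere. Thus $\pi_H$ has strictly higher deviation than $\pi_A$, and Assumption 3 gives $L(\pi_A)<L(\pi_H)$. $\square$
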